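# A Short Proof of Instance-Optimal Cluster Recovery in the Labeled Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ariu, Proutiere and Yun states that their Instance-Adaptive Clustering algorithm (IAC) attains the optimal error exponent in the Labeled Stochastic Block Model. The guarantee holds in expectation and with high probability, with unknown parameters and $O(n\log^3 n)$ operations. We give a short, self-contained proof. Both phases of the algorithm are controlled by one discrepancy inequality, obtained from a Chernoff bound and a union bound. Integrating it over level sets bounds the spectral noise, and applying it to two successive error sets shows that the likelihood step contracts. The resulting error bound is sharper than the original one. The printed theorem needs two corrections, to the equality case of its hypothesis and to the line of IAC that sets the number of clusters. We show that both are necessary.

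## 1 Introduction

The goal of community detection is to divide a population into groups on the basis of pairwise observations. Its standard test case is the Stochastic Block Model (SBM) of Holland et al. (1983). In the labeled version (LSBM) of Heimlicher et al. (2012), each observation is one of finitely many labels. Yun and Proutiere (2016) identified the optimal error exponent of this model, and Ariu, Proutiere and Yun (2025), henceforth APY, designed IAC to attain it in expectation. This paper simplifies the analysis of IAC.

**The Labeled Stochastic Block Model.** Each node $v\in\mathcal I=[n]$ independently receives a cluster index $\sigma(v)\in[K]$ with law $\alpha$, and $\mathcal I_k=\sigma^{-1}(k)$. Given $\sigma$, each unordered pair of distinct nodes independently receives a label $\ell_{vw}\in\{0,\dots,L\}$ with law $p(\sigma(v),\sigma(w),\cdot)$, where $p(i,j,\ell)=p(j,i,\ell)$. The numbers $K\ge2$, $L$ and $\alpha_k>0$ are fixed, while $p$ depends on $n$. Put $\bar p=\max_{i,j,\ell\ge1}p(i,j,\ell)$ and $d=n\bar p$. The assumptions of APY are that, for constants $\eta,\epsilon_0,\kappa>0$,

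- **(A1)** $p(i,j,\ell)\le\eta\,p(i,k,\ell)$ for all $i,j,k,\ell$;
- **(A2)** $\sum_k\sum_{\ell\ge1}(p(i,k,\ell)-p(j,k,\ell))^2\ge\epsilon_0\bar p^{\,2}$ for all $i\ne j$;
- **(A3)** $np(i,j,\ell)\ge d^\kappa$ for all $i,j$ and $\ell\ge1$.

### 1.1 Notation

Write $p(i,k)$ for the law $p(i,k,\cdot)$ and $\mathrm{kl}$ for the Kullback–Leibler divergence. The divergence of the model is
$$D=\min_{i\ne j}\ \min_y\ \max\Big\{\sum_k\alpha_k\,\mathrm{kl}(y(k),p(i,k)),\ \sum_k\alpha_k\,\mathrm{kl}(y(k),p(j,k))\Big\},$$
where each $y(k)$ is a law on the labels. By Lemma A.1, $nD$ has order $d$. We write $\varepsilon^\pi(n)$ for the number of nodes misclassified by an algorithm $\pi$, minimized over renamings of its clusters.

Let $A^\ell$ be the adjacency matrix of label $\ell$, with zero diagonal. For $\ell\ge1$, let $M^\ell_{vw}=p(\sigma(v),\sigma(w),\ell)$ for all $v,w$, and let $X^\ell=A^\ell-M^\ell$. The matrix $M=[M^1,\dots,M^L]$ has one distinct row $m_k$ per cluster, so its rank is at most $K$. For sets of nodes, $e(S,T)=\sum_{\ell\ge1}1_S^\top A^\ell1_T$. Norms are Euclidean or operator norms unless marked $F$ for Frobenius.

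Put $d_\ell=n\max_{i,j}p(i,j,\ell)$. Symmetry, (A1) and (A3) give
$$d_\ell/\eta^2\le np(i,j,\ell)\le d_\ell,\qquad d^\kappa\le d_\ell\le d\qquad(\ell\ge1).\tag{1}$$
The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Throughout, $n$ is large.

### 1.2 Main Results

**Instance-specific lower bound.** The following result is the benchmark. Our proof of the upper bound does not use it.

**Theorem 1.1** (Yun and Proutiere, 2016). *Assume (A1), (A2) and $d\to\infty$, and let $s=o(n)$. If some algorithm $\pi$ has $\limsup\mathbb E[\varepsilon^\pi(n)]/s\le1$, then*
$$\liminf_{n\to\infty}\frac{nD}{\log(n/s)}\ge1.\tag{2}$$

**The matching upper bound.** Below, IAC is the algorithm of APY with its estimate of $K$ corrected as in Section 3.

**Theorem 1.2.** *Assume (A1)–(A3), $d\to\infty$ and $d=O(\log n)$. There is a constant $C_*>0$ such that*
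$$\mathbb E[\varepsilon^{\rm IAC}(n)]\le n\exp\big(-nD+C_*\sqrt d\big).\tag{3}$$
*Consequently, if $nD\ge\log(n/s)+2C_*\sqrt d$ for all large $n$, then*
$$\mathbb P[\varepsilon^{\rm IAC}(n)\le s]\to1\qquad\text{and}\qquad\mathbb E[\varepsilon^{\rm IAC}(n)]/s\to0.$$
*IAC is not given $K$, $\alpha$ or $p$. With probability tending to one, it uses $O(n\log^3n)$ operations.*

**Relation to the printed statement.** This differs from Theorem 1.2 of APY in two places. Section 4.4 shows that the printed version is false in each.

1. APY state their conclusion under (2), but their proof assumes $nD\ge\log(n/s)+d/\log^3d$ (their Proposition 4.5 and Appendix C.2). Our condition is weaker than the latter, and it holds whenever (2) is strict. Under (2) alone, (3) gives both conclusions with $s$ replaced by $s(n/s)^{o(1)}$. No algorithm can dispense with this factor in general.

2. The printed algorithm takes the estimated rank of $M$ as the number of clusters, although (A1)–(A3) allow that rank to be less than $K$. We correct this line, so no extra hypothesis is needed. When the $K$-th singular value of $M$ has order $d$, as APY's proof implicitly assumes, our proof also covers the uncorrected algorithm.

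## 2 Related Work

### 2.1 Community Detection in the SBM

**Exact recovery.** Abbe and Sandon (2015) expressed the threshold for the general SBM through the Chernoff–Hellinger divergence. The divergence $D$ extends it to labeled models.

**Error rates.** Zhang and Zhou (2016) found the minimax exponent, and Gao et al. (2017) attained it in polynomial time. Xu et al. (2020) treated homogeneous weighted models. The last two algorithms run one spectral clustering per node. For the unlabeled SBM with known $K$, Zhou and Li (2018) and Zhou (2026) obtain the oracle risk up to a constant factor. These bounds are sharper than (3), and their proofs rely on leave-one-out arguments.

### 2.2 Comparison with Previous Proofs of Optimal Recovery Rates

The closest proofs are those of Yun and Proutiere (2016) and APY. For the spectral phase, APY use a sharp norm bound for trimmed random graphs (Feige and Ofek, 2005; Le et al., 2017), which they prove with a net and a split into light and heavy pairs. For the likelihood phase, they define a core of nodes by three conditions, one of them recursive. They bound its complement by the method of types and a peeling process. They then control the parameter estimates by a union bound over partitions, and use the norm bound again to get contraction.

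Liu et al. (2026) analyze variational EM in the unlabeled SBM with known $K$, and obtain a remainder $O(d^{3/4})$ in the exponent. Their recursion has a random remainder whose expectation also pays for leaving the region of contraction, and our last step uses the same device. They too use the sharp norm bound in both phases.

The present proof needs no core, peeling, net or leave-one-out argument, and it quotes no random matrix theorem. Lemma 4.1 supplies the norm bound, the parameter estimates and the contraction.

### 2.3 Other Related Work

Several of our steps adapt known ideas.

- Passing from discrepancy to eigenvalues through level sets goes back to Friedman et al. (1989) and Bilu and Linial (2006).
- Our power method argument is a variant of that of Halko et al. (2011).
- The analysis of greedy balls follows Yun and Proutiere (2016) and APY. Converting a $k$-means cost into an error count is standard (Lei and Rinaldo, 2015).
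- Bounding the new error by an oracle error plus a fraction of the old error is the scheme of Lu and Zhou (2016) and Gao and Zhang (2022). Obtaining contraction from edge counts in small sets goes back to Alon and Kahale (1997).

## 3 Instance-Adaptive Clustering Algorithm

The input is the list of pairs with a nonzero label. Ties and undefined operations, such as the mean of an empty set, may be resolved in any way.

**Spectral clustering initialization.**

1. *Trimming.* Set $\tilde p=e(\mathcal I,\mathcal I)/(2n(n-1))$. Remove the $\lfloor ne^{-n\tilde p}\rfloor$ nodes of largest degree $e(v,\mathcal I)$, and call the remaining set $\Gamma$. A subscript $\Gamma$ means that entries outside $\Gamma\times\Gamma$ are set to zero. Form $\bar A=[A^1_\Gamma,\dots,A^L_\Gamma]$.

2. *Power method.* Let $q=\lceil\log^2n\rceil$ and $\tau=\sqrt{n\tilde p}\,\log(n\tilde p)$. For $k=1,2,\dots$, draw a standard Gaussian vector $g_k\in\mathbb R^{nL}$. Orthonormalize $(\bar A^\top\bar A)^qg_k$ against $U_1,\dots,U_{k-1}$ to get $U_k$, with $U_k=0$ if nothing remains. Stop at the first $k$ for which $\chi_k=\|\bar AU_k\|<\tau$, and set $\hat r=k-1$. Let $P_k$ be the projection onto the span of $U_1,\dots,U_k$. Represent node $v$ by its row $x_v$ of $\hat A=\bar AP_{\hat r}$, stored as $\hat r$ coordinates.

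3. *Greedy balls.* Draw $\lceil\log^2n\rceil$ reference nodes uniformly from $\Gamma$. At scale $t$, the ball of a reference node $v$ is $\{w\in\mathcal I:\|x_w-x_v\|^2\le t\tilde p/100\}$. Successively choose the ball with the most uncovered nodes, and let $T_k^{(t)}$ be the set newly covered by the $k$-th choice.

4. *Number of clusters.* At scale $t_0=\lceil\sqrt{n\tilde p}\,\rceil$, let $\hat K$ be the number of sets chosen before the first one with fewer than $n/\log(n\tilde p)$ nodes.

5. *$k$-means.* For each $t=1,\dots,\lceil\log n\rceil$, take as centers the means of the $x_v$ over $T^{(t)}_1,\dots,T^{(t)}_{\hat K}$. Attach each uncovered node to its nearest center. The cost of the partition is the sum of squared distances from nodes to their centers. Keep the cheapest partition $S_1,\dots,S_{\hat K}$, and let $\sigma_0$ be its assignment map.

**Likelihood-based improvements.**

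6. Set $\hat p(i,j,\ell)=1_{S_i}^\top A^\ell1_{S_j}/(|S_i||S_j|)$ for $0\le\ell\le L$.

7. Apply the following update to all nodes $\lceil\log n\rceil$ times, and return the last assignment:
$$\sigma_{t+1}(v)\in\arg\max_k\sum_{w\ne v}\log\hat p(k,\sigma_t(w),\ell_{vw}).$$

Step 4 is the correction, since APY set $\hat K=\hat r$. Yun and Proutiere (2016) already distinguished the number of clusters from the rank. Step 2 also fixes the matrix dimensions in APY's pseudocode, whose power $\bar A^{2q+1}$ is defined only for $L=1$. In that case our proof applies equally to their power.

## 4 Theoretical Guarantees

Call an event *likely* if it fails with probability $O(e^{-2Ld})$. Lemma A.1 gives $nD\le2Ld$, so such a failure adds only $O(ne^{-nD})$ to the expected error. Since $d=O(\log n)$, we can fix a constant $\gamma>0$ with $n^{-\gamma}\le e^{-2Ld}$.

By Hoeffding's inequality, it is likely that
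$$\big||\mathcal I_k|-\alpha_kn\big|\le n/\sqrt d\qquad\text{for all }k.\tag{4}$$
From now on we condition on an assignment $\sigma$ satisfying (4). All constants are uniform over such assignments.

### 4.1 A Discrepancy Inequality

**Lemma 4.1.** *It is likely that, for all $\ell\ge1$ and all $S,T\subseteq\mathcal I$ with $|S|\le|T|$,*
$$|1_S^\top X^\ell1_T|\le C\Big(|T|+\sqrt{d_\ell|S||T|}\,\big(|T|/n\big)^{1/4}\Big).\tag{5}$$

*Proof.* Fix $\ell$ and sets of sizes $1\le a\le b$. The variable $Z=\frac12 1_S^\top(A^\ell-\mathbb EA^\ell)1_T$ is a sum, over unordered pairs, of independent centered terms bounded by $1$. Its variance is at most $V=abd_\ell/n$. Since $e^x\le1+x+x^2e^{|x|}$, we have $\mathbb Ee^{\pm\lambda Z}\le\exp(V\lambda^2e^\lambda)$ for $\lambda>0$. Choose
$$u=\log(en/b),\qquad\theta=4+\sqrt{d_\ell a/b}\,(b/n)^{1/4},\qquad\lambda=u/\theta.$$
From $u\le4e^{u/4}$ and $\lambda\le u/4$ we get
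$$V\lambda e^\lambda\le\frac{4Ve^{u/2}}\theta\le\frac{7d_\ell a\sqrt{b/n}}\theta\le7\theta b.$$
Markov's inequality therefore gives $\mathbb P[|Z|\ge(\gamma+10)\theta b]\le2e^{-(\gamma+3)bu}$.

For each $b$ there are at most $(en/b)^{2b}=e^{2bu}$ pairs of sets, and $bu\ge\log n$. The total failure probability is thus at most $2Ln^{-\gamma}$. Finally, $1_S^\top X^\ell1_T$ differs from $2Z$ only through the diagonal of $M^\ell$, by at most $b$. ∎

We work on this event for the rest of the proof. As $X^\ell$ is symmetric, (5) implies
$$|1_S^\top X^\ell1_T|\le C\sqrt{d_\ell}\,(|S|+|T|)\qquad\text{for all }S,T.\tag{6}$$
Taking $S=T=\mathcal I$ and using (1) gives
$$cd\le n\tilde p\le Ld.\tag{7}$$

### 4.2 Spectral Clustering Initialization

**Theorem 4.2.** *For some constant $C_0\ge2$, it is likely that $\hat K=K$ and that $\sigma_0$ misclassifies at most $C_0n/\sqrt d$ nodes.*

The proof has two ingredients, both proved in Appendix B.

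(a) The noise only has to be small compared with $\tau$, which has order $\sqrt d\log d$. A bound of this quality follows by integrating (5).

**Lemma 4.3.** *It is likely that $\|\bar A-M\|\le C\sqrt{d\log d}$.*

(b) The power method finds the singular values $\mu_1\ge\mu_2\ge\cdots$ of $\bar A$ up to constant factors, with no gap condition. Here $U_k$, $P_k$ and $\chi_k$ are defined as if Step 2 never stopped, and $P_0=0$.

**Lemma 4.4.** *It is likely that, for $1\le k\le K+1$,*
$$\mu_k/3\le\chi_k\le\|\bar A(I-P_{k-1})\|\le2k\mu_k.$$

*Proof of Theorem 4.2.* **The embedding.** Since $M$ has rank at most $K$, we have $\mu_{K+1}\le\|\bar A-M\|=o(\tau)$. By Lemma 4.4, Step 2 stops at some $k\le K+1$, and then $\|\bar A-\hat A\|\le2k\mu_k\le6k\tau$. The matrix $\hat A-M$ thus has norm $O(\tau)$ and rank at most $2K$, so
$$\sum_v\|x_v-m_{\sigma(v)}\|^2=\|\hat A-M\|_F^2\le Cd\log^2d.\tag{8}$$
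By (A2) and (4), the separation $\Delta=\min_{i\ne j}\|m_i-m_j\|$ satisfies $\Delta^2\ge cd^2/n$.

**The scale $t_0$.** Here the balls have radius $\rho$ with $\rho^2$ of order $d^{3/2}/n$, so $\rho=o(\Delta)$. Let
$$G_k=\{v\in\mathcal I_k:\|x_v-m_k\|\le\rho/2\}.$$
By (8), the number $b$ of nodes outside $\bigcup_kG_k$ is at most $Cn\log^2d/\sqrt d=o(n/\log d)$. Each ball meets at most one $G_k$, and a ball centered in $G_k$ contains $G_k$. Since $|G_k\cap\Gamma|\ge cn$, every $G_k$ contains a reference node, except with probability at most $Ke^{-c\log^2n}$.

Write $T_k=T_k^{(t_0)}$. We claim that, after renaming the clusters, for each $k\le K$,
$$T_k\cap G_j=\emptyset\quad(j\ne k),\qquad|G_k\setminus T_k|\le b.$$
Suppose this holds before step $k$. Then $G_k,\dots,G_K$ are wholly uncovered, so the greedy rule gives $|T_k|\ge\max_{j\ge k}|G_j|\ge cn$. A ball that misses all these sets has at most $2b$ uncovered nodes. Hence the chosen ball meets one of them, which we name $G_k$. Now $|T_k\setminus G_k|\le b$ and $|T_k|\ge|G_k|$, which proves the claim. After $K$ steps every ball has at most $2b$ uncovered nodes, so $\hat K=K$.

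The mean of $T_k$ is within $2\rho$ of every point of its ball, and hence within $3\rho$ of $m_k$. So in Step 5 at scale $t_0$, every node $v$ is within $\|x_v-m_{\sigma(v)}\|+3\rho$ of its center. By (8), the cost is at most $Cd^{3/2}$.

**The selected scale.** Since $t_0\le\log n$, the selected partition also costs at most $Cd^{3/2}$. If its centers are $\xi_1,\dots,\xi_K$, then (8) gives
$$\sum_v\|\xi_{\sigma_0(v)}-m_{\sigma(v)}\|^2\le Cd^{3/2}.$$
Thus all but $Cd^{3/2}/\Delta^2\le C_0n/\sqrt d$ nodes satisfy $\|\xi_{\sigma_0(v)}-m_{\sigma(v)}\|<\Delta/2$. Each of the $K$ disjoint open balls of radius $\Delta/2$ about the $m_k$ therefore contains a center, and so exactly one. With the centers named accordingly, all these nodes are correctly classified. ∎

If the $K$-th singular value of $M$ is at least $cd$, Lemmas 4.3 and 4.4 give $\chi_k\ge\mu_K/3>\tau$ for all $k\le K$. Then $\hat r=K=\hat K$, so the printed and corrected algorithms agree on a likely event.

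### 4.3 Likelihood-Based Improvements

We compare the scores in Step 7 with the true log-likelihoods
$$\Lambda_v(k)=\sum_{w\ne v}\log p(k,\sigma(w),\ell_{vw}).$$
Set $\delta_0=\sqrt d/n$ and $\delta_\ell=1/\sqrt{d_\ell}$ for $\ell\ge1$. These will be the relative accuracies of $\hat p$. Since $\delta_0\le\delta_\ell\le1$,
$$W_v:=\sum_{w\ne v}\delta_{\ell_{vw}}\ge\sqrt d/2.$$
For a constant $h>0$, define the set of nodes with a small margin,
$$B_h=\{v:\ \Lambda_v(\sigma(v))-\Lambda_v(j)\le hW_v\text{ for some }j\ne\sigma(v)\}.$$

We first show that this set has the target size.

**Proposition 4.5.** *For each constant $h$, there is $C$ such that $\mathbb E|B_h|\le n\exp(-nD+C\sqrt d)$.*

*Proof.* Fix $v\in\mathcal I_k$ and $j\ne k$. By Lemma A.2, there is $\lambda\in(0,1)$ for which the numbers
$$\phi_i=\sum_\ell p(k,i,\ell)^{1-\lambda}p(j,i,\ell)^\lambda\in[1-L\bar p,\,1]$$
satisfy $\sum_i\alpha_i\log\phi_i\le-D$. The labels at $v$ are independent, so Markov's inequality gives
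$$\mathbb P[\Lambda_v(k)-\Lambda_v(j)\le hW_v]\le\prod_{w\ne v}\sum_\ell p(k,\sigma(w),\ell)^{1-\lambda}p(j,\sigma(w),\ell)^\lambda e^{\lambda h\delta_\ell}.$$
We have $e^{\lambda h\delta_\ell}\le1+e^h\delta_\ell$, and $p(\cdot,\cdot,\ell)\,\delta_\ell\le\sqrt d/n$ for every $\ell\ge0$. The factor indexed by $w$ is therefore at most $\phi_{\sigma(w)}e^{C\sqrt d/n}$. By (4) and $|\log\phi_i|\le2L\bar p$, the product is at most $\exp(-nD+C\sqrt d)$. Sum over $j$ and $v$. ∎

Next we show that the other errors contract. Name the clusters as in Theorem 4.2, and let $E_t=\{v:\sigma_t(v)\ne\sigma(v)\}$.

**Proposition 4.6.** *There is a constant $h$ such that, on the events of Lemma 4.1 and Theorem 4.2,*
$$|E_t|\le C_0n/\sqrt d\quad\Longrightarrow\quad|E_{t+1}|\le|B_h|+|E_t|/3.$$

*Proof.* Each $S_i$ has at least $cn$ nodes, and a fraction at most $C/\sqrt d$ of the pairs in $S_i\times S_j$ have a misclassified endpoint. Hence (6) gives, for $\ell\ge1$,
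$$|\hat p(i,j,\ell)-p(i,j,\ell)|\le\frac{C\sqrt{d_\ell}}n+\frac C{\sqrt d}\cdot\frac{d_\ell}n\le\frac{C\sqrt{d_\ell}}n.$$
Since $\sum_{\ell\ge0}\hat p(i,j,\ell)=1-O(1/n)$, the error for $\ell=0$ is at most $C\sqrt d/n$. By (1), it follows that $|\log\hat p(i,j,\ell)-\log p(i,j,\ell)|\le C\delta_\ell$ for all $\ell\ge0$.

Consider the score of cluster $k$ at node $v$ in Step 7. Replacing $\hat p$ by $p$ changes it by at most $CW_v$. Then replace $\sigma_t(w)$ by $\sigma(w)$ for each $w\in E_t$. This changes the term of $w$ by at most $\log\eta$ if $\ell_{vw}\ge1$, and by at most $2L\bar p$ if $\ell_{vw}=0$. Since $\bar p|E_t|\le C_0\sqrt d\le2C_0W_v$, the score is within
$$C_1\big(W_v+e(v,E_t)\big)\tag{9}$$
of $\Lambda_v(k)$, for a constant $C_1$. Also, (6) gives a constant $C_2$ such that, for every set $F$,
$$e(F,E_t)\le L\bar p|F||E_t|+C\sqrt d\,(|F|+|E_t|)\le C_2\sqrt d\,(|F|+|E_t|).\tag{10}$$

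Take $h=2C_1(1+8C_2)$ and $F=E_{t+1}\setminus B_h$. At a node $v\in F$, some wrong cluster $j$ scores at least as high as $\sigma(v)$. By (9),
$$hW_v<\Lambda_v(\sigma(v))-\Lambda_v(j)\le2C_1\big(W_v+e(v,E_t)\big).$$
Thus $e(v,E_t)\ge8C_2W_v\ge4C_2\sqrt d$. Summing over $F$ and comparing with (10) gives $4|F|\le|F|+|E_t|$. ∎

*Proof of Theorem 1.2.* Let $B=B_h$, with $h$ from Proposition 4.6. We claim that, on the likely events above,
$$\varepsilon^{\rm IAC}(n)\le\sqrt d\,|B|.$$
This is trivial if $|B|>n/\sqrt d$. Otherwise, induction with Proposition 4.6 keeps $|E_t|\le C_0n/\sqrt d$ and gives $|E_t|\le\frac32|B|+3^{-t}n$. At $t=\lceil\log n\rceil$ the last term is less than $1$. As $|E_t|$ is an integer, $|E_t|\le2|B|$, and the claim follows.

Proposition 4.5 now yields
$$\mathbb E[\varepsilon^{\rm IAC}(n)]\le\sqrt d\,ne^{-nD+C\sqrt d}+O(ne^{-2Ld}),$$
where the last term also covers the failure of (4). This proves (3). Under the stated condition on $s$, we get $\mathbb E[\varepsilon^{\rm IAC}(n)]/s\le e^{-C_*\sqrt d}\to0$. Markov's inequality gives the high-probability statement.

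It remains to count operations on the same events. There are $O(nd)$ nonzero labels, so Steps 1 and 6 cost $O(n\log n)$. Step 2 performs $O(\log^2n)$ sparse matrix–vector products, each of cost $O(nd)$. Steps 3–5 compare $n$ points of bounded dimension with $O(\log^2n)$ reference points at $O(\log n)$ scales. Each round of Step 7 costs $O(nd)$, because the counts of label $0$ are obtained by subtraction. The total is $O(n\log^3n)$. ∎

### 4.4 Necessity of the Two Corrections

Nothing in this subsection is used in the proof of Theorem 1.2.

**Equality in (2).** Fix a model satisfying our assumptions. Suppose an algorithm $\pi$ had $\limsup\mathbb E[\varepsilon^\pi(n)]/s\le1$ for every $s=o(n)$ satisfying (2). Put $m=\mathbb E[\varepsilon^\pi(n)]$. This is positive, since every observation is possible under every assignment. The choice $s=ne^{-nD}$ shows that $m=o(n)$. By Theorem 1.1, $s=m$ satisfies (2), and hence so does $s=m/2$. This gives $2\le1$, a contradiction.

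The high-probability conclusion also fails under (2) alone. Take $L=1$ and edge probabilities that are fixed multiples of $(\log n)/n$, with $nD\sim(1-\delta)\log n$ for a fixed $\delta\in(0,1)$. Then exact recovery has vanishing probability for every algorithm (Liu et al., 2026, Corollary 4.4). Letting $\delta\to0$ slowly enough gives a counterexample with $s=1/2$.

**The number of clusters.** Take $K=2$, $L=1$, $\alpha=(\frac12,\frac12)$ and $p(i,j,1)=ij(\log n)/n$. Then (A1)–(A3) hold, but $M$ has rank one. Lemmas 4.3 and 4.4 give $\chi_2\le4\mu_2=o(\tau)$, so $\hat r\le1$ with probability tending to one. With the printed rule $\hat K=\hat r$, at least $(\frac12-o(1))n$ nodes are then misclassified.

## 5 Conclusion

The optimality of IAC rests on two estimates. A discrepancy inequality, uniform over all pairs of sets, absorbs the dependence between the data and the iterates. A Chernoff bound at a single node supplies the exponent $nD$. Together they reduce the remainder in the exponent from $d/\log^3d$ to $O(\sqrt d)$. Assumption (A3) is used only to ensure that each $d_\ell$ tends to infinity.

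## A Lemmas on the Divergence

Both facts are known; see Yun and Proutiere (2016) and Cover and Thomas (2006, Section 11.9). We include their proofs.

**Lemma A.1.** $c\bar p\le D\le2L\bar p$.

*Proof.* Taking each $y(k)$ to be the point mass at label $0$ gives $D\le-\log(1-L\bar p)\le2L\bar p$.

For the lower bound, $\log x\le x-1$ implies $\mathrm{kl}(y,p)\ge\|\sqrt y-\sqrt p\|^2$. Bound the maximum in the definition of $D$ below by the average. The triangle inequality then gives
$$D\ge\min_{i\ne j}\frac14\sum_k\alpha_k\big\|\sqrt{p(i,k)}-\sqrt{p(j,k)}\big\|^2.$$
Since $(\sqrt a-\sqrt b)^2\ge(a-b)^2/(4\bar p)$ for $a,b\in[0,\bar p]$, the claim follows from (A2). ∎

**Lemma A.2.** *Let $j\ne k$ and $\phi_i(\lambda)=\sum_\ell p(k,i,\ell)^{1-\lambda}p(j,i,\ell)^\lambda$. Then $\Phi(\lambda)=\sum_i\alpha_i\log\phi_i(\lambda)$ is at most $-D$ for some $\lambda\in(0,1)$.*

*Proof.* Since $\Phi(0)=\Phi(1)=0$, there is $\lambda\in(0,1)$ with $\Phi'(\lambda)=0$. Put $y(i,\ell)=p(k,i,\ell)^{1-\lambda}p(j,i,\ell)^\lambda/\phi_i(\lambda)$. Then
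$$\sum_i\alpha_i\,\mathrm{kl}(y(i),p(k,i))=\lambda\Phi'(\lambda)-\Phi(\lambda),$$
$$\sum_i\alpha_i\,\mathrm{kl}(y(i),p(j,i))=(\lambda-1)\Phi'(\lambda)-\Phi(\lambda).$$
Both sums equal $-\Phi(\lambda)$, so $D\le-\Phi(\lambda)$. ∎

## B Proofs of the Spectral Lemmas

### B.1 Proof of Lemma 4.3

**Degrees.** Since $\mathbb E\exp(e(v,\mathcal I))\le e^{2Ld}$, a node has degree above $5Ld$ with probability at most $e^{-3Ld}$. By Markov's inequality, it is likely that there are at most $ne^{-Ld}$ such nodes. By (7), they are then all trimmed. So the absolute entries in each row of $X^\ell_\Gamma$ sum to at most $6Ld$.

Trimming changes $M$ by a matrix of squared Frobenius norm at most $2Ln\cdot ne^{-cd}\cdot\bar p^{\,2}=o(1)$. It therefore suffices to bound each $\|X^\ell_\Gamma\|$. After splitting vectors into positive and negative parts, we need only bound $|x^\top X^\ell y|$ for nonnegative $x,y$ supported on $\Gamma$ with norms at most $1$.

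**Level sets.** For $a,b>0$, let $S(a)=\{v:x_v>a\}$ and $T(b)=\{w:y_w>b\}$, with sizes $f(a)$ and $g(b)$. Then
$$x^\top X^\ell y=\int_0^\infty\!\!\int_0^\infty1_{S(a)}^\top X^\ell1_{T(b)}\,da\,db.$$
Using $\|x\|\le1$ and $f(a)\le\min(n,a^{-2})$, we have
$$\int_0^\infty af(a)\,da\le\tfrac12,\qquad\int_0^\infty f(a)^{3/4}\,da\le3n^{1/4},\tag{11}$$
and the same holds for $g$.

On the region $b\le a/\sqrt d$, the row sums bound the absolute value of the integrand by $6Ld\,f(a)$. By (11), this region contributes at most $3L\sqrt d$. The region $a\le b/\sqrt d$ is symmetric.

On the remaining region, $a/\sqrt d<b<a\sqrt d$, inequality (5) bounds the absolute value of the integrand by
$$Cf(a)+C\sqrt d\,n^{-1/4}f(a)^{3/4}g(b)^{1/2}$$
plus the same expression with $f(a)$ and $g(b)$ exchanged. By (11), the first term integrates to at most $C\sqrt d$. For the second, Cauchy–Schwarz gives
$$\int_{a/\sqrt d}^{a\sqrt d}g(b)^{1/2}\,db\le\Big(\int_0^\infty bg(b)\,db\Big)^{1/2}\Big(\int_{a/\sqrt d}^{a\sqrt d}\frac{db}b\Big)^{1/2}\le\sqrt{\log d}.$$
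By (11) again, the second term integrates to at most $C\sqrt{d\log d}$. The exchanged terms obey the same bounds. ∎

### B.2 Proof of Lemma 4.4

Condition on $\bar A$, and let $u_1,\dots,u_{nL}$ be orthonormal eigenvectors of $\bar A^\top\bar A$ with eigenvalues $\mu_i^2$. Fix $k\le K+1$ and put
$$\Omega=[g_1,\dots,g_k],\qquad H=(u_i^\top g_j)_{i,j\le k},\qquad Y=(\bar A^\top\bar A)^q\Omega.$$
Then $P_k$ projects onto the range of $Y$, and $H$ is a standard Gaussian matrix.

The norm of the $i$-th row of $H^{-1}$ is the reciprocal of the distance from the $i$-th column of $H$ to the span of the others. This distance is distributed as $|N(0,1)|$, so $\|H^{-1}\|\le kn^\gamma$ except with probability at most $kn^{-\gamma}$. A chi-square tail bound gives $\|\Omega\|\le n$ except with probability at most $e^{-n}$. It is therefore likely that
$$\|\Omega\|\,\|H^{-1}\|\le2^{2q-1}.\tag{12}$$

**Upper bounds.** Let $i\le k$ with $\mu_i>0$. The $i$-th column of $YH^{-1}$ is $\mu_i^{2q}u_i$ plus a vector in the span of $u_{k+1},u_{k+2},\dots$. By (12), that vector has norm at most $(2\mu_{k+1})^{2q}$. Hence
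$$\|(I-P_k)u_i\|\le\min\{1,(2\mu_{k+1}/\mu_i)^{2q}\}\le2\mu_{k+1}/\mu_i.$$
Separating the first $k$ terms of the singular value decomposition of $\bar A$ gives
$$\|\bar A(I-P_k)\|\le\sum_{i\le k}\mu_i\|(I-P_k)u_i\|+\mu_{k+1}\le(2k+1)\mu_{k+1}.$$
This is the last inequality of the lemma at index $k+1$, and at index $1$ that inequality is trivial. The middle inequality holds because $U_k=(I-P_{k-1})U_k$.

**Lower bound.** We may assume $\mu_k>0$. For $z\ne0$, the first $k$ coordinates of $Yz$ in the basis $(u_i)$ show that
$$\|Yz\|\ge\mu_k^{2q}\|z\|/\|H^{-1}\|>0.$$
So $Y$ has rank $k$, and $U_k$ is a unit vector of the form $Yz$. Its component along the $u_i$ with $\mu_i<\mu_k/2$ has norm at most $(\mu_k/2)^{2q}\|\Omega\|\|z\|$. By the last display and (12), this is at most $1/2$. Therefore $\chi_k\ge\frac{\mu_k}2\cdot\frac{\sqrt3}2\ge\mu_k/3$. ∎
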